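# Stochastic Approximation with Convex Losses and Correlated Data: The Critical Gain for Averaging

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Robbins–Monro procedure in $\mathbb R^p$ is studied for random convex losses that need not be differentiable. The subgradients grow at most linearly, and the mean field has a nondegenerate root. Dependence is restricted only through moment bounds at fixed parameter values near the root. Sums of $m$ consecutive centered subgradients must have $L^q$ norm $O(m^H)$, and their increments between points $u$ and $v$ must have $L^q$ norm $O(|u-v|^\alpha m^H)$. Here $q\ge2$, $1/2\le H<1$ and $0<\alpha\le1$. For $q=2$, covariance decay conditions suffice.

With gains $an^{-\gamma}$, $H<\gamma<1$, the iterates converge almost surely and agree to first order with a linear recursion. Their average is asymptotically equivalent to the batch minimizer, for all data in this class, if and only if
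$$\gamma>1-\frac{\alpha Hq}{q+pH}.$$
For $q=2$, $H=1/2$ and $\alpha=1$, the critical exponent is $(p+2)/(p+4)$ in place of the classical $1/2$. The examples proving necessity are smooth and strongly convex, but they are nonstationary and depend on the gains. Applications are made to strongly mixing data and to normal data with long memory.

*Key words and phrases.* Robbins–Monro procedure, nonsmooth convex loss, covariance decay, long-range dependence, Polyak–Ruppert averaging.

## 1. Introduction

Let $f_1,f_2,\dots$ be random convex functions on $\mathbb R^p$, and let $Y_n(w)$ be a subgradient of $f_n$ at $w$. The procedure of Robbins and Monro (1951) estimates the minimizer $w_0$ of the mean loss by
$$W_{n+1}=W_n-\mu_nY_n(W_n),\qquad n\ge1. \tag{1}$$
Farden (1976) treated the case $Y_n(w)=F_nw-P_n$, with $F_n$ nonnegative definite. He showed that the conditional expectation hypotheses of the classical theory can there be replaced by moment and covariance decay conditions. Such conditions concern the data at a *fixed* parameter value, so they can be checked without analyzing the algorithm.

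We ask how much of the nonlinear theory survives under hypotheses of this kind. In particular, is the Polyak–Ruppert average $\bar W_n=n^{-1}\sum_{k\le n}W_k$ as accurate as a minimizer of $f_1+\dots+f_n$? The difficulty is that (1) evaluates $Y_n$ at a point which depends on the data. Moreover, $Y_n$ is discontinuous in such basic examples as the sign algorithm and quantile regression.

For linear recursions, Kouritzin (1996) and Kouritzin and Sadeghi (2015) transfer strong laws and rates from the coefficients to the iterates. For nonlinear recursions, one line of work makes assumptions on the errors met along the trajectory; see Kushner and Clark (1978), Ruppert (1982) and, for long-range dependence, Chandak et al. (2026). These become conditions on the data alone when the noise is additive. A second line assumes a martingale, Markov or mixing structure; see Polyak and Juditsky (1992), Kushner and Yin (2003), Fort et al. (2016), Liu et al. (2023) and Borkar et al. (2025). Convergence under averaging hypotheses alone is known for suitably continuous $Y_n$ (Kushner and Yin (2003)). Laruelle and Pagès (2012) obtain it without continuity from a pathwise Lyapunov inequality.

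We know of no earlier first-order representation for the multidimensional, nonsmooth recursion under fixed-parameter moment conditions alone. Theorem (4.4) gives one, and Corollary (4.5) deduces the equivalence of $\bar W_n$ with the batch minimizer above a critical gain exponent. Theorem (5.1) shows that this exponent, which depends on the dimension, is exact for the class considered. The single gain sequence $\mu_n=a\log(n+1)/n$ works throughout the class.

Section 2 states the assumptions. Section 3 bounds the subgradients along any path by a linear expression in their values at finitely many points, and proves almost sure convergence. This use of convexity is modeled on the treatment of batch estimators by Hjort and Pollard (1993). Section 4 contains the main estimate, whose dyadic telescoping is borrowed from nonlinear Young integration (see Catellier and Gubinelli (2016)). Section 5 gives the counterexamples and Section 6 the applications.

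## 2. Notation and basic assumptions

A prime denotes transpose, $|x|$ is the Euclidean norm, $(x)_i$ is the $i$th coordinate, and $e_1,\dots,e_p$ are the coordinate vectors. We write $\|x\|_s=(E|x|^s)^{1/s}$. An interval $J=[n,m)$ is the set of integers $n\le k<m$; its length is $|J|$, and $\tau_J=\sum_J\mu_k$. A *dyadic number* is an integer power of 2. A bar denotes the average of the first $n$ terms. Constants $C$ and $c$ may change from line to line. Equation (2) of item (3.1) is cited as (3.1.2).

**(2.1) ASSUMPTION.** Each $f_n$ is finite and convex, and $Y_n(w)$ is a jointly measurable subgradient with $|Y_n(w)|\le L_n(1+|w|)$. The sequence $W_n$ obeys (1), with $W_1$ arbitrary. A nonrandom measurable function $M$, the mean field, is given on a ball $\mathcal B$ about $w_0$, and
$$M(w)=R(w-w_0)+O(|w-w_0|^2)\quad\text{on }\mathcal B.$$
The matrix $R$ is symmetric, with smallest eigenvalue $\lambda_0>0$.

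Put
$$\xi_k=Y_k(w_0),\qquad N_k(w)=Y_k(w)-\xi_k-M(w),\qquad S_J(w)=\sum_J\mu_kN_k(w).$$

**(2.2) ASSUMPTION.** We have $\sup_nEL_n^2<\infty$. There are constants $q\ge2$, $1/2\le H<1$, $0<\alpha\le1$ and $K$ such that, for all intervals $J$ and all nonrandom $u,v\in\mathcal B$,
$$\Big\|\sum_J\xi_k\Big\|_q\le K|J|^H,\qquad \Big\|\sum_J\big(N_k(u)-N_k(v)\big)\Big\|_q\le K|u-v|^\alpha|J|^H .$$

**(2.3) ASSUMPTION.** The gains are positive, nonrandom and nonincreasing, $n\mu_n$ is nondecreasing and unbounded, and $\mu_n=O(n^{-\gamma})$ for some $\gamma\in(H,1)$.

Stationarity is not assumed. Define
$$r_n=\mu_n^{1-H},\qquad d=\frac1H+\frac pq-\alpha,\qquad \theta=\frac{\alpha}{\max(d,1)},\qquad \gamma^*=\frac d{d+\alpha}=1-\frac{\alpha Hq}{q+pH}.$$
If $d\ge1$, then $\gamma^*=1/(1+\theta)$. If $d<1$, then $\gamma^*<1/(1+\theta)<H$.

The linear recursion to which (1) will be compared is
$$U_{n+1}=U_n-\mu_n(RU_n+\xi_n),\qquad U_1=0.$$
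In Sections 3–5 we translate coordinates so that $w_0=0$.

## 3. Almost sure convergence of $W_n$

**(3.1) LEMMA.** *Let Assumption (2.1) hold. Let $t>0$, and suppose the points $z_i^\pm=z\pm2pte_i$ lie in $\mathcal B$. Then*
$$\sup_{|w-z|\le t}|Y_k(w)-Y_k(z)|\le2p\sum_{i=1}^p\big(Y_k(z_i^+)-Y_k(z_i^-)\big)_i. \tag{1}$$
*Put $\mathcal E=\tau_J(t+|z|^2)+\max_i|S_J(z_i^+)-S_J(z_i^-)|$. For any points $w_k$ with $|w_k-z|\le t$,*
$$\sum_J\mu_k|Y_k(w_k)-Y_k(z)|\le C\mathcal E, \tag{2}$$
$$\Big|\sum_J\mu_k\big(Y_k(w_k)-\xi_k-Rw_k\big)-S_J(z)\Big|\le C\mathcal E. \tag{3}$$
*The constant depends only on $p$, $M$ and $\mathcal B$.*

PROOF. The function $g(y)=f_k(z+y)-f_k(z)-y'Y_k(z)$ is convex, and
$$0\le g(y)\le y'\big(Y_k(z+y)-Y_k(z)\big).$$
The vector $D=Y_k(w)-Y_k(z)$ is a subgradient of $g$ at $w-z$. If $D\ne0$, then $t|D|\le g(w-z+tD/|D|)$. The last argument has norm at most $2t$, so it lies in the convex hull of the points $\pm2pte_i$. Hence $t|D|\le\sum_{i,\pm}g(\pm2pte_i)$, which gives (1).

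The right side of (1) is linear in $Y_k$. Multiply by $\mu_k$, sum, and use $|M(z_i^+)-M(z_i^-)|\le C(t+|z|^2)$ to obtain (2). Finally, (3) follows from
$$Y_k(w_k)-\xi_k-Rw_k-N_k(z)=[Y_k(w_k)-Y_k(z)]+[M(z)-Rz]+R(z-w_k).\qquad\square$$

**(3.2) THEOREM.** *Let Assumption (2.1) hold, with $0<\mu_n\to0$ and $\sum\mu_n=\infty$. Fix a sample point at which $\sum\mu_n^2L_n^2<\infty$. Suppose that, for each $w\in\mathcal B$ with rational coordinates,*
$$\sum_J\mu_k\big(Y_k(w)-M(w)\big)\to0\quad\text{as }\min J\to\infty,$$
*uniformly over intervals with $\tau_J\le2$. Then $W_n\to w_0$ at that sample point.*

PROOF. Put $G_k=Y_k-\xi_k$ and $g_k(w)=f_k(w)-f_k(0)-w'\xi_k$, so that $0\le g_k(w)\le w'G_k(w)$. Cut the large integers into consecutive intervals $I=[n,m)$ with $1\le\tau_I\le2$. All statements below are for large $n$. If $\omega_k(t)=\sup_{|w|\le t}|G_k(w)|$, then (3.1.2) gives
$$\sum_I\mu_k\omega_k(t)\le Ct\quad\text{for each small rational }t>0. \tag{1}$$

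For $n\le k\le m$ let $T_k=-\sum_{j=n}^{k-1}\mu_j\xi_j$, $V_k=W_k-T_k$ and $\Gamma_k=G_k(W_k)$. Then $\max|T_k|\to0$ and $V_{k+1}=V_k-\mu_k\Gamma_k$. Fix a small rational $\epsilon>0$. The subgradient inequality between $W_k$ and $T_k+\epsilon\Gamma_k/|\Gamma_k|$, with $0/0=0$, yields
$$V_k'\Gamma_k\ge g_k(W_k)+\epsilon|\Gamma_k|-2\epsilon\,\omega_k(2\epsilon).$$
Write $x=|W_n|$ and $a_I=\sum_I\mu_k^2L_k^2$, and note that $|\Gamma_k|\le CL_k(1+|V_k|)$. Expand $|V_{k+1}|^2$ and sum. Since $a_I\to0$, this gives first $\max|V_k|^2\le C(1+x^2)$ and then
$$|V_l|^2\le x^2-2\sum_{k=n}^{l-1}\mu_k\big(g_k(W_k)+\epsilon|\Gamma_k|\big)+C\epsilon^2+Ca_I(1+x^2),\qquad n\le l\le m. \tag{2}$$

Fix a small rational $\delta>0$. We claim that, for a small constant $\eta\le1/4$ and each sufficiently small $\epsilon$,
$$\sum_I\mu_k\big(g_k(W_k)+\epsilon|\Gamma_k|\big)\ge\epsilon\eta x\quad\text{whenever }x\ge\delta. \tag{3}$$
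This is clear if $\sum_I\mu_k|\Gamma_k|\ge\eta x$. Otherwise $|W_k-W_n|\le2\eta x$ on $I$. Let $s=\delta/x$, and choose $u$ from a fixed finite set of rational points so that $|u-sW_n/2|\le\eta\delta$. Then $\delta/4\le|u|\le\delta$ and $|sW_k-2u|\le4\eta\delta$. By convexity,
$$s\,g_k(W_k)\ge g_k(sW_k)\ge(sW_k-u)'G_k(u)\ge u'G_k(u)-4\eta\delta\,\omega_k(\delta).$$
Therefore, for small $\eta$,
$$s\sum_I\mu_kg_k(W_k)\ge\tau_Iu'M(u)-o(1)-C\eta\delta^2\ge\lambda_0\delta^2/64.$$
This proves (3).

Take $\epsilon$ so small that $C\epsilon^2\le\epsilon\eta\delta\le\delta^2/4$ in (2). Then (2) and (3) give
$$|W_m|\le(1+C_\delta a_I)x-\epsilon\eta/4\quad\text{if }x\ge\delta,\qquad \max_{n\le k\le m}|W_k|\le x+\delta\quad\text{if }x\le2\delta.$$
Since $\sum_Ia_I<\infty$, the first inequality forces $x<\delta$ for infinitely many intervals. The two together then keep $x\le2\delta$ from some interval onward. Hence $\limsup|W_n|\le3\delta$, and $\delta$ is arbitrary. $\square$

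The next lemma is the Rademacher–Menshov argument; compare Serfling (1970).

**(3.3) LEMMA.** *Let $q\ge2$ and $H\ge1/2$, and let the gains be nonincreasing. Suppose $\|\sum_Iy_k\|_q\le K|I|^H$ for all subintervals $I$ of $J=[n,m)$. Then*
$$\Big\|\sum_J\mu_ky_k\Big\|_q\le K\mu_n|J|^H,\qquad \Big\|\max_{l\le m}\Big|\sum_{k=n}^{l-1}\mu_ky_k\Big|\Big\|_q\le K\mu_n|J|^H\log_2(2|J|).$$

PROOF. The first bound is summation by parts. Each initial segment of $J$ is a union of aligned pieces, at most one of each length $2^j\le|J|$. There are at most $|J|/2^j$ aligned pieces of length $2^j$. The largest of their sums thus has norm at most $(|J|/2^j)^{1/q}K\mu_n2^{jH}\le K\mu_n|J|^H$. $\square$

**(3.4) COROLLARY.** *Under Assumption (2.1), $W_n\to w_0$ a.s. in each of the following cases.*

*(a) Assumption (2.2) holds, and the gains are nonincreasing with $\sum\mu_n=\infty$ and $\mu_n=O(n^{-\gamma})$, $\gamma>H$.*

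*(b) The sequence $(Y_n,L_n)$ is stationary and ergodic, $EL_1<\infty$, $M=EY_1$, and $\mu_n=a/n$.*

PROOF. In case (a), $E\sum\mu_n^2L_n^2<\infty$. Lemma (3.3) on the intervals $[2^j,2^{j+1})$ gives the summable bounds $C(j+1)2^{j(H-\gamma)}$. Thus $\sum\mu_k(Y_k(w)-M(w))$ converges a.s. for each $w\in\mathcal B$.

In case (b), truncation of $L_n$ at $n$ shows that $\sum L_n^2/n^2<\infty$ a.s. The remaining hypothesis of Theorem (3.2) follows from the ergodic theorem and summation by parts. $\square$

## 4. Reduction to the linear recursion

Assumptions (2.1)–(2.3) hold throughout this section. Call $I=[n,m)$ *short* if $|I|\le1/\mu_n$. By Assumption (2.3), $m/n\to1$ and $\mu_m/\mu_n\to1$, uniformly over short intervals.

**(4.1) LEMMA.** *Let $s\ge1$ and $b_n=\mu_n^{a}\log^{c}n$, with $a,c\ge0$. Suppose that, for all large $n$, we have $D_n\in L^s$, $D_{n+1}=D_n-\mu_nRD_n+y_n$, and $\|\sum_Iy_k\|_s\le Cb_n$ for every short $I=[n,m)$. Then $\|D_n\|_s=O(b_n)$.*

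PROOF. The matrices $Q_k=\prod_{j=k}^{m-1}(\mathrm{Id}-\mu_jR)$ satisfy $\|Q_k\|\le1$ and $\|Q_{k+1}-Q_k\|\le\mu_k\|R\|$. Summation by parts in $D_m=Q_nD_n+\sum_IQ_{k+1}y_k$ gives
$$\|D_m\|_s\le e^{-\lambda_0\tau_I}\|D_n\|_s+Cb_n.$$
Along consecutive short intervals of maximal length, $\tau_I\to1$ and $b_m/b_n\to1$. Thus $\|D_n\|_s/b_n$ is bounded at their endpoints. The displayed inequality extends the bound to all large $n$. $\square$

Let $\mathcal G(\epsilon)=\epsilon\mathbb Z^p\cap[-5p,5p]^p$. For $\delta>0$ and an integer $n_0$, let
$$A=\{|W_k|\le\delta\text{ for all }k\ge n_0\}.$$
By Corollary (3.4), $P(A)\to1$ as $n_0\to\infty$. Constants in moment bounds may depend on $n_0$. We always take $\delta$ so small that $[-10p\delta,10p\delta]^p\subset\mathcal B$.

**(4.2) LEMMA.** *There is a $\delta>0$ with the following property. For every $n_0$, all large $n$, every short $I=[n,m)$, and every subinterval $J$ of $I$ with first element $l$,*
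$$\big\|1_A\max_I|W_k|\big\|_2\le Cr_n\log n,\qquad \big\|1_A\max_J|W_k-W_l|\big\|_2\le C\mu_n|J|^H\log n. \tag{1}$$

PROOF. Let $\tau$ be the reciprocal of a large integer, chosen below, and let $\delta\le\tau$. Define
$$Z_J=\max_{k\in J}\Big|\sum_{j=l}^k\mu_j\xi_j\Big|+\sup_\lambda\max_{u\in\mathcal G(\tau)}|S_J(\lambda u)|,$$
where $\lambda$ runs over the dyadic numbers not exceeding $2\delta$. Since $N_k(0)=0$ and $\sum_\lambda\lambda^\alpha<\infty$, Lemma (3.3) gives $\|Z_J\|_2\le C\mu_n|J|^H\log n$.

Work on $A$. If $\lambda\le2\delta$ is dyadic and bounds $|W_k|$ on $J$, then (3.1.2), with $z=0$ and $t=\lambda$, gives
$$|W_k-W_l|\le C_1(\tau_J\lambda+Z_J),\qquad l\le k\le l+|J|. \tag{2}$$
The constant $C_1$ does not depend on $\tau$.

First let $|I|$ be the integer part of $\tau/\mu_n$, so that $\tau/2\le\tau_I\le\tau$. Let $\lambda$ be the least dyadic number bounding $|W_k|$ for $n\le k\le m$. (If these iterates all vanish, (3) below is trivial.)

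Suppose $Z_I\le\tau^2\lambda$. Then $|W_k-W_n|\le2C_1\tau\lambda$, so $\lambda\le4|W_n|$ if $\tau$ is small. Round the coordinates of $W_n$ toward zero to obtain $z\in\lambda\mathcal G(\tau)$. Apply (3.1.3) with $t=C_2\tau\lambda$, where $C_2\ge p+2C_1$ is a fixed integer. For small $\tau$ all the points $z_i^\pm$ lie in $\lambda\mathcal G(\tau)$. Since $\lambda\le2\tau$, we get
$$|W_m-W_n+\tau_IRW_n|\le C_3\tau^2\lambda,$$
with $C_3$ independent of $\tau$. Fix $\tau$ so small that this implies $|W_m|\le(1-\lambda_0\tau/4)|W_n|$.

If instead $Z_I>\tau^2\lambda$, all the iterates in question are bounded by $\tau^{-2}Z_I$. In either case,
$$|W_m|\le(1-\lambda_0\tau/4)|W_n|+\tau^{-2}Z_I,\qquad \max_I|W_k|\le4|W_n|+\tau^{-2}Z_I. \tag{3}$$
Multiply by $1_A$, take norms, and iterate over consecutive intervals as in Lemma (4.1). Any short interval meets a bounded number of them, so the first bound in (1) follows. The second follows from the first and (2), because $\tau_Jr_n\le\mu_n|J|^H$. $\square$

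This value of $\delta$ is now fixed. The next lemma is the main estimate.

**(4.3) LEMMA.** *For all large $n$ and every short $I=[n,m)$,*
$$E\,1_A\Big|\sum_I\mu_k\big(Y_k(W_k)-\xi_k-RW_k\big)\Big|\le Cr_n^{1+\theta}\log^3n .$$

PROOF. We follow the path on grids whose mesh, at each time scale, matches the distance the path travels.

*Scales.* Write $r=r_n$. For $j\ge0$ let $\epsilon_j$ be the largest dyadic number not exceeding $(\mu_n2^j)^H$. Then $\mu_n2^{jH}\le2r\epsilon_j$. Let $j_1$ be the least $j$ with $\mu_n2^j\ge1$, so that $\epsilon_{j_1}=1$. Let $j_0$ be the least $j$ with $\epsilon_j\ge r^\theta$. Since $\epsilon_0\le\mu_n^H\le r^\theta$ and $\epsilon_{j+1}\le2\epsilon_j$, we have $\epsilon_{j_0}\le2r^\theta$. In particular $j_0<j_1\le C\log n$.

For $j_0\le j\le j_1$, let $\mathcal P_j$ be the partition of $I$ into consecutive pieces of length $2^j$, the last possibly shorter. It has at most $2\epsilon_j^{-1/H}$ pieces, and $\mathcal P_{j_1}=\{I\}$. A piece is always considered together with its level $j$. The piece of the next level containing $J$ is denoted by $J^+$.

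*Grid points.* Let $\lambda$ be the least dyadic number with $\lambda\ge\max(r,\max_I|W_k|)$. On $A$ we have $\lambda\le2\delta$, and $\|1_A\lambda\|_2\le Cr\log n$.

For $J\in\mathcal P_j$ with $j<j_1$, round the first iterate of $J$ toward zero to obtain $z_J\in\lambda\mathcal G(\epsilon_j)$. At level $j_1$ put $z_I=0$. Let $t_J$ be the least positive multiple of $\epsilon_j\lambda$ such that $|W_k-z_J|\le t_J$ on $J$. Then $t_J\le2\lambda$, and Lemma (4.2) gives
$$\|1_At_J\|_2\le C\epsilon_jr\log n. \tag{1}$$
The grids are nested, so $z_J$, $z_{J^+}$ and $z_J\pm2pt_Je_i$ all belong to $\lambda\mathcal G(\epsilon_j)$.

*Fluctuations on the grids.* Let $\Theta_J$ be the maximum of $|S_J(u)-S_J(v)|/|u-v|$ over nearest neighbors $u,v$ of $\sigma\mathcal G(\epsilon_j)$ and over dyadic $\sigma\in[r,2\delta]$. This involves at most $C\epsilon_j^{-p}\log n$ nonrandom pairs. By Lemma (3.3), each ratio has $L^q$ norm at most $2K(\epsilon_jr)^\alpha$. Hence
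$$\|\Theta_J\|_2\le\|\Theta_J\|_q\le C\epsilon_j^{-p/q}(\epsilon_jr)^\alpha\log n. \tag{2}$$
On $A$, a lattice path shows that $|S_J(u)-S_J(v)|\le p\,\Theta_J|u-v|$ for all $u,v\in\lambda\mathcal G(\epsilon_j)$.

*Summation.* Apply (3.1.3) to each $J\in\mathcal P_{j_0}$, with $z=z_J$ and $t=t_J$. Since $S_I(0)=0$, the terms $S_J(z_J)$ telescope:
$$\sum_{J\in\mathcal P_{j_0}}S_J(z_J)=\sum_{j=j_0}^{j_1-1}\sum_{J\in\mathcal P_j}\big(S_J(z_J)-S_J(z_{J^+})\big).$$
Also $|z_J-z_{J^+}|\le t_J+t_{J^+}$. On $A$, the sum in the lemma is therefore bounded in norm by
$$C\lambda^2+C\sum_{J\in\mathcal P_{j_0}}\tau_Jt_J+C\sum_{j=j_0}^{j_1-1}\sum_{J\in\mathcal P_j}\Theta_J(t_J+t_{J^+}).$$
By (1), (2) and the Cauchy–Schwarz inequality, its expectation on $A$ is at most
$$C\log^2n\,\Big(r^2+r^{1+\theta}+\sum_{j=j_0}^{j_1-1}r^{1+\alpha}\epsilon_j^{1-d}\Big).$$
If $d\ge1$, each summand is at most $r^{1+\alpha+\theta(1-d)}=r^{1+\theta}$. If $d<1$, it is at most $r^{1+\alpha}=r^{1+\theta}$. Since $\theta\le1$, the lemma follows. $\square$

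**(4.4) THEOREM.** *Under Assumptions (2.1)–(2.3), $\|U_n\|_2=O(r_n)$ and*
$$W_n-w_0=U_n+O_P\big(r_n^{1+\theta}\log^3n\big).$$

PROOF. The first assertion follows from Lemmas (3.3) and (4.1). Next apply Lemma (4.1), with $s=1$, to $D_n=1_A(W_n-U_n)$. Lemma (4.3) supplies its hypothesis, so for large $n$
$$E\,1_A|W_n-U_n|\le Cr_n^{1+\theta}\log^3n. \tag{1}$$
The probability of $A$ can be made arbitrarily close to one. $\square$

**(4.5) COROLLARY.** *Suppose Assumptions (2.1)–(2.3) hold with $\gamma>\gamma^*$. Let $\hat w_n$ be a measurable minimizer of $f_1+\dots+f_n$, which exists with probability tending to one. Then*
$$\bar W_n-w_0=-R^{-1}\bar\xi_n+o_P(n^{H-1}),\qquad \bar W_n-\hat w_n=o_P(n^{H-1}). \tag{1}$$

PROOF. Since $\gamma>\max(H,\gamma^*)$, we have $\gamma(1+\theta)>1$. Summing (4.4.1) gives $\bar W_n-\bar U_n=o_P(n^{H-1})$. Next,
$$\sum_{k=1}^n(RU_k+\xi_k)=-\frac{U_{n+1}}{\mu_n}+\sum_{k=2}^nU_k\Big(\frac1{\mu_k}-\frac1{\mu_{k-1}}\Big).$$
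The right side has $L^2$ norm at most $C\mu_n^{-H}+C\int_0^{1/\mu_n}x^{H-1}dx=o(n^H)$. Thus
$$\bar U_n=-R^{-1}\bar\xi_n+o_P(n^{H-1}), \tag{2}$$
and the first part of (1) follows.

For the second part we use the Basic Corollary of Hjort and Pollard (1993). It concerns random convex functions which equal $\frac12u'Ru+u'b_n+o_P(1)$ at each fixed $u$, with $b_n=O_P(1)$. It states that their minimizers equal $-R^{-1}b_n+o_P(1)$. With $h=n^{H-1}$, Assumptions (2.1) and (2.2) give
$$\frac{\bar f_n(hu)-\bar f_n(0)}{h^2}=\frac1h\int_0^1u'\bar Y_n(shu)\,ds=\tfrac12u'Ru+\frac{u'\bar\xi_n}{h}+o_P(1).$$
Hence $\hat w_n=-R^{-1}\bar\xi_n+o_P(n^{H-1})$, a fact which does not involve the gains. $\square$

**(4.6) REMARKS.** By (4.5.1), any limit law for $n^{1-H}\bar\xi_n$, normal or not, passes to $\bar W_n$. The gains $\mu_n=a\log(n+1)/n$ satisfy Assumption (2.3) for every $\gamma\in(H,1)$. They therefore give (4.5.1) whatever the values of $p,q,H,\alpha$ and $a>0$.

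Convexity cannot simply be omitted. Let $W_1$ have a density, and put $Y_n(w)=w$ for $w\ne W_1$ and $Y_n(W_1)=0$. At each fixed parameter value the noise vanishes a.s., yet $W_n=W_1$ for all $n$.

## 5. Necessity of the condition $\gamma>\gamma^*$

The losses below carry a small tilt that travels with the linear recursion. A fixed parameter value rarely meets the tilt, so Assumption (2.2) holds. The iterate eventually meets it at every step.

We use Proposition 4 of Dedecker and Doukhan (2003). If $y_k$ are bounded, centered, real random variables adapted to a filtration $\mathcal F_k$, and $q\ge2$, it gives
$$\Big\|\sum_Jy_k\Big\|_q^2\le2q\sum_{k\in J}\ \max_{l\in J,\ l\ge k}\Big\|y_k\sum_{i=k}^lE(y_i\mid\mathcal F_k)\Big\|_{q/2}.$$

**(5.1) THEOREM.** *Fix $p,q,H,\alpha$ with $d\ge1$, and gains satisfying Assumption (2.3). There are infinitely differentiable losses satisfying Assumptions (2.1) and (2.2), with $EY_n(w)=M(w)=w$ and all Hessian eigenvalues in $[1/2,3/2]$, such that for some $c_0>0$*
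$$W_n-U_n=r_n^{1+\theta}\big(c_0e_1+o_P(1)\big).$$
*If $\mu_n=an^{-\gamma}$ with $H<\gamma\le\gamma^*$, then $d\ge1$ automatically, and both relations in (4.5.1) fail for these losses. If moreover $\gamma<\gamma^*$, then $n^{1-H}|\bar W_n|\to\infty$ in probability.*

PROOF. *Construction.* Let $g_k$, $k\in\mathbb Z$, be independent standard normal vectors, and let $\mathcal F_k=\sigma(g_j:j<k)$. Put $\zeta_k=\sum_{j\ge0}\pi_jg_{k-j}$, where $\sum\pi_jz^j=(1-z)^{1/2-H}$. This is fractionally integrated noise (Hosking (1981)). It satisfies
$$\pi_j\ge0,\qquad \sum_{i<j}\pi_i\ge cj^{H-1/2},\qquad \Big\|\sum_J\zeta_k\Big\|_q\le C|J|^H.$$
Define $V_1=0$ and $V_{k+1}=(1-\mu_k)V_k-\mu_k\zeta_k$, so that $V_k$ is $\mathcal F_k$-measurable. Put
$$\epsilon_k=r_k^\theta,\qquad \rho_k=r_k\epsilon_k,\qquad \kappa_k=\epsilon_k^{1/H}/\mu_k.$$
Since $\epsilon_k^d=r_k^\alpha$,
$$\rho_k=\mu_k\kappa_k^H,\qquad \epsilon_k^{p/q}\kappa_k^{1-H}=\rho_k^{\alpha-1}. \tag{1}$$
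Choose $k_0$ with $\mu_{k_0}\le1/4$ and $k_0\mu_{k_0}\ge4$. The number $\kappa_k$ is a power of $\mu_k$ with exponent in $[-1,0]$. Hence $1\le\kappa_l\le2\kappa_k$ for $k_0\le k\le l\le2k$.

Choose an integer $s\ge4$ with $\sum\epsilon_k^s<\infty$. Let $\chi$ be smooth, supported in $|y|\le2$, and equal to $-(y)_1^{s+1}/(s+1)!$ for $|y|\le1$. Put $\psi=c_0\partial_1^s\chi$, with $c_0\in(0,1)$ so small that $\|\nabla^2\psi\|\le1/4$. Then $\nabla\psi=-c_0e_1$ on the unit ball. Define
$$f_k(w)=\tfrac12|w|^2+w'\zeta_k+\rho_k^2\Big[\psi\Big(\frac{w-V_k}{\rho_k}\Big)-E\psi\Big(\frac{w-V_k}{\rho_k}\Big)\Big],$$
omitting the last term for $k<k_0$. With $B_k(w)=\rho_k\nabla\psi((w-V_k)/\rho_k)$, we have for $k\ge k_0$
$$Y_k(w)=w+\zeta_k+B_k(w)-EB_k(w).$$
The assertions about the mean and the Hessian are immediate, as is linear growth with $L_k=C+|\zeta_k|$.

*Verification of Assumption (2.2).* Let $l\ge k_0$ and $1\le l-i\le1/\mu_l$. Then $i\ge l/2$ and $\mu_i\le2\mu_l$. The coefficient of $g_i$ in $-V_l$ is
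$$\sum_{j=i}^{l-1}\mu_j\pi_{j-i}\prod_{j<h<l}(1-\mu_h)\ge c\mu_l(l-i)^{H-1/2}.$$
So, given $\mathcal F_k$ with $k<l$, the vector $V_l$ is normal with covariance $\sigma_{k,l}^2\,\mathrm{Id}$, where
$$\sigma_{k,l}\ge c\mu_l\min(l-k,1/\mu_l)^H. \tag{2}$$
In particular, the density of $V_l$ is at most $Cr_l^{-p}$.

Fix $u\ne v$ and a coordinate. We treat two cases together:

- $x_k$ is that coordinate of $B_k(u)-B_k(v)$, and $a_k=|u-v|^\alpha\rho_k^{1-\alpha}$;
- $x_k$ is that coordinate of $B_k(u)$, and $a_k=\rho_k$.

In both cases $a_k$ is nonincreasing and $x_k=a_k(\partial_1^s\chi_k)(V_k/\rho_k)$, for a nonrandom function $\chi_k$ supported in two balls of radius 2. Both $\chi_k$ and $\partial_1^s\chi_k$ are bounded uniformly in $k,u,v$; in the first case this uses $\min(1,t)\le t^\alpha$.

The density bound gives $\|x_k\|_{q/2}\le Ca_k\epsilon_k^{2p/q}$. Integrating by parts $s$ times against the normal density gives
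$$|E(x_l\mid\mathcal F_k)|\le Ca_l\min\{1,(\rho_l/\sigma_{k,l})^s\}.$$
By (1) and (2), this is at most $Ca_l\min\{1,(\kappa_l/(l-k))^2\}$ when $l-k\le1/\mu_l$, in which case $l\le2k$. Otherwise it is at most $Ca_l\epsilon_l^s$. Taking $k$ far in the past shows also that
$$|Ex_l|\le Ca_l\epsilon_l^s. \tag{3}$$

Let $y_k=x_k-Ex_k$. For $k\in J\subset[k_0,\infty)$ it follows that
$$\sum_{l\in J,\ l\ge k}|E(y_l\mid\mathcal F_k)|\le Ca_k\min(\kappa_k,|J|)\le Ca_k\kappa_k^{2-2H}|J|^{2H-1}.$$
The inequality of Dedecker and Doukhan, together with (1), now gives
$$\Big\|\sum_Jy_k\Big\|_q^2\le C|J|^{2H-1}\sum_J\big(a_k\rho_k^{\alpha-1}\big)^2. \tag{4}$$
In the first case the right side is $C|u-v|^{2\alpha}|J|^{2H}$. In the second it is $C|J|^{2H-1}\sum_J\rho_k^{2\alpha}$. Since $\xi_k=\zeta_k+B_k(0)-EB_k(0)$, Assumption (2.2) holds.

*Behavior of the iterates.* Let $D_k=W_k-V_k$. By (3), $\sup_w|EB_k(w)|=o(\rho_k)$. Thus
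$$D_{k+1}=D_k-\mu_k\big[D_k+\rho_k\nabla\psi(D_k/\rho_k)\big]+o(\mu_k\rho_k).$$
Without its last term, the right side is a contraction in $D_k$ with factor at most $1-\mu_k/2$ and fixed point $c_0\rho_ke_1$. Also $1\le\rho_k/\rho_{k+1}\le1+1/k=1+o(\mu_k)$. Hence $\Delta_k=|D_k/\rho_k-c_0e_1|$ satisfies
$$\Delta_{k+1}\le(1-\mu_k/4)\Delta_k+o(\mu_k)$$
for large $k$. It follows that $D_k/\rho_k\to c_0e_1$ at every sample point.

By (4) and Lemmas (3.3) and (4.1), $\|U_n-V_n\|_2=O(r_n\rho_n^\alpha)$. This is $o(\rho_n)$ because $\theta\le\alpha$, which proves the first assertion.

Finally, (4) gives $\bar\xi_n-\bar\zeta_n=o_P(n^{H-1})$. The proof of (4.5.2) does not use $\gamma>\gamma^*$, and it gives $\bar V_n+\bar\zeta_n=o_P(n^{H-1})$. Since $\sum\rho_k=\infty$,
$$\bar W_n+\bar\xi_n=\bar\rho_n\big(c_0e_1+o(1)\big)+o_P(n^{H-1}).$$
For $\mu_n=an^{-\gamma}$ we have
$$n^{1-H}\bar\rho_n\ge n^{1-H}\rho_n=c\,n^{(1-H)(1-\gamma/\gamma^*)}.$$
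This is bounded away from zero if $\gamma\le\gamma^*$, and tends to infinity if $\gamma<\gamma^*$. Since $\bar\xi_n=O_P(n^{H-1})$ and $\hat w_n=-\bar\xi_n+o_P(n^{H-1})$, the remaining assertions follow. $\square$

**(5.2) REMARK.** For gains $an^{-\gamma}$ with $H<\gamma<1$, Corollary (4.5) and Theorem (5.1) prove the criterion stated in the summary. When $d\ge1$, the remainder in Theorem (4.4) is also exact up to its logarithmic factor. For $H=1/2$, some values of the critical exponent are:

| Moments | Increments | $\gamma^*$ |
|---|---|---|
| $q=2$ | $\alpha=1/2$ | $(p+3)/(p+4)$ |
| $q=2$ | $\alpha=1$ | $(p+2)/(p+4)$ |
| $q\ge2$ | $\alpha=1$ | $(p+q)/(p+2q)$ |

The last value tends, as $q\to\infty$, to the exponent $1/2$ of Polyak and Juditsky (1992). Necessity is asserted for the whole class defined by Assumptions (2.1) and (2.2). A particular family, such as those below, may tolerate smaller $\gamma$.

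## 6. Application of Corollary (4.5)

**(6.1) Covariance decay.** Let Assumption (2.1) hold, with $EY_n(w)=M(w)$ and $\sup EL_n^2<\infty$. Suppose that for some $\nu>0$ and all $u,v\in\mathcal B$,
$$|E\xi_k'\xi_l|\le\frac{C}{(1+|k-l|)^{\nu}},\qquad \big|E(N_k(u)-N_k(v))'(N_l(u)-N_l(v))\big|\le\frac{C|u-v|^{2\alpha}}{(1+|k-l|)^{\nu}}.$$
Summing over $k,l\in J$ gives Assumption (2.2) with $q=2$. One may take $H=1-\nu/2$ if $\nu<1$, and $H=1/2$ if $\nu>1$. Farden's recursion corresponds to $f_n(w)=\frac12w'F_nw-w'P_n$ and $\alpha=1$.

**(6.2) Strong mixing.** Let Assumption (2.1) hold with $Y_n(w)=Y(w,Z_n)$, $M=EY_1$ and $\sup EL_n^2<\infty$. Let $Z_n$ be stationary, with strong mixing coefficients $a(j)$. Suppose that for some $s>2$ and all $u,v\in\mathcal B$,
$$\sum_ja(j)^{1-2/s}<\infty,\qquad \|\xi_1\|_s<\infty,\qquad \|Y_1(u)-Y_1(v)\|_s\le C|u-v|^\alpha .$$
Davydov's (1968) inequality bounds a covariance at lag $j$ by $Ca(j)^{1-2/s}$ times the product of the $L^s$ norms. So Assumption (2.2) holds with $q=2$ and $H=1/2$.

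Under the first two displayed conditions, Ibragimov's (1962) theorem gives $\sqrt n\,\bar\xi_n\Rightarrow N(0,\Sigma)$, where $\Sigma=\sum_{j\in\mathbb Z}E\xi_0\xi_j'$. Hence, for gains satisfying Assumption (2.3) with $\gamma>1-2\alpha/(p+4)$,
$$\sqrt n(\bar W_n-w_0)\Rightarrow N(0,R^{-1}\Sigma R^{-1}). \tag{1}$$

**(6.3) The normal case.** Let $(X_k,s_k)$ be a zero-mean stationary normal sequence in $\mathbb R^{p+1}$. Suppose its covariance matrix at lag zero is nonsingular and its covariances at lag $j$ are $O(j^{-\nu})$, with $\nu>0$ and $\nu\ne1/2$. Let $\ell$ be even, convex and nonconstant, with an odd subgradient $\varphi$ satisfying $|\varphi(t)|\le C(1+|t|)$. Taking $f_k(w)=\ell(s_k-w'X_k)$ gives
$$W_{n+1}=W_n+\mu_nX_n\,\varphi(s_n-W_n'X_n).$$
This family contains the least mean squares, sign and Huber algorithms.

Let $\Gamma=EX_1X_1'$ and $w_0=\Gamma^{-1}EX_1s_1$. The residual $\varepsilon=s_1-w_0'X_1$ is independent of $X_1$ and has variance $\sigma^2>0$. With $g$ standard normal, put $\Lambda(v)=E\ell(\sqrt v\,g)$. This function is smooth for $v>0$, with $\dot\Lambda(v)=E[g\varphi(\sqrt v\,g)]/(2\sqrt v)>0$. Since
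$$Ef_k(w)=\Lambda\big(\sigma^2+(w-w_0)'\Gamma(w-w_0)\big),$$
Assumption (2.1) holds with $M=EY_1$, $R=2\dot\Lambda(\sigma^2)\Gamma$ and $L_k=C|X_k|(1+|s_k|+|X_k|)$.

Let $h(y)$ be $1+y^2$ times the density of $\varepsilon$. For $a<b$, monotonicity and linear growth of $\varphi$ give
$$\begin{aligned}E\big(\varphi(\varepsilon-a)-\varphi(\varepsilon-b)\big)^2&\le C(1+|a|+|b|)\int\big(h(y+a)-h(y+b)\big)\varphi(y)\,dy\\&\le C(1+|a|+|b|)^2(b-a).\end{aligned}$$
Conditioning on $X_1$ yields $\|Y_1(u)-Y_1(v)\|_2^2\le C|u-v|$ on $\mathcal B$.

Each coordinate of $Y_k(w)$ is an even function of $(X_k,s_k)$, so after centering it has Hermite rank at least two. For such a function $F$, Lemma 1 of Arcones (1994) bounds the autocovariance at lag $j$ by $Cj^{-2\nu}\operatorname{Var}F$. Thus (6.1) applies, with $\alpha=1/2$ and decay exponent $2\nu$.

Take $H=\max(1/2,1-\nu)$ and gains satisfying Assumption (2.3) with $\gamma>\gamma^*$, for example $\mu_n=a\log(n+1)/n$. Then $W_n$ converges a.s. to the Wiener solution $w_0$, and (4.5.1) holds.

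If $\nu>1/2$, the covariances of the data are square summable. Theorem 4 of Arcones (1994) then gives the central limit theorem for square integrable functions of Hermite rank at least two. In that case (6.2.1) holds for every algorithm in the family, with the logarithmic gains above or with $\mu_n=an^{-\gamma}$ and $(p+3)/(p+4)<\gamma<1$.

## REFERENCES

[1] Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22** 2242–2274.

[2] Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.* **35**.

[3] Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126** 2323–2366.

[4] Chandak, S., Yadav, A., Ozgur, A. and Bambos, N. (2026). Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648.

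[5] Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

[6] Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. *Stochastic Process. Appl.* **106** 63–80.

[7] Farden, D. C. (1976). Stochastic approximation with correlated data. Technical Report, Department of Electrical Engineering, Colorado State Univ.

[8] Fort, G., Moulines, E., Schreck, A. and Vihola, M. (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* **54** 866–893.

[9] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, Univ. of Oslo; arXiv:1107.3806.

[10] Hosking, J. R. M. (1981). Fractional differencing. *Biometrika* **68** 165–176.

[11] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7** 349–382.

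[12] Kouritzin, M. A. (1996). On the convergence of linear stochastic approximation procedures. *IEEE Trans. Inform. Theory* **42** 1305–1309.

[13] Kouritzin, M. A. and Sadeghi, S. (2015). Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM J. Control Optim.* **53**; arXiv:1501.02414.

[14] Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, New York.

[15] Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, New York.

[16] Laruelle, S. and Pagès, G. (2012). Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.* **18** 1–51.

[17] Liu, R., Chen, X. and Shang, Z. (2023). Statistical inference with stochastic gradient methods under φ-mixing data. arXiv preprint.

[18] Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

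[19] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[20] Ruppert, D. (1982). Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.* **10** 178–187.

[21] Serfling, R. J. (1970). Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.* **41** 1227–1234.
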